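# On the Accuracy of Ordinal Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well preference rankings determine a latent geometry. In ordinal unfolding, $m$ individuals and $n$ objects are unknown points of $\mathbb R^d$, and each individual ranks the objects by distance. For random points in a ball of dimension $d\ge2$, we determine, up to logarithmic factors, how far the objects of a configuration with the same rankings can be from the true ones. The error is $n^{-2}$ when $m=n$. It passes through five regimes as $m$ grows and stops improving at $n^{-2d-1}$. This answers a question of Arias-Castro, Berenfeld and Kane, who proved uniqueness in the limit and left error rates open.

## 1 Introduction

Ideal point models are a standard tool in preference learning, recommendation and psychometrics. They place individuals and objects in a common space, where each individual prefers the nearer of two objects. Recovering both sets of points from the rankings is called *ordinal internal unfolding* (Coombs, 1950; Bennett & Hays, 1960). We prove that for random points, every configuration that reproduces the rankings locates all the objects, up to a similarity and logarithmic factors, to within
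$$
\varepsilon=\max\Big\{\frac1{mn},\ \ n^{-2+\frac1d}m^{-\frac1d},\ \ n^{-\frac{2d}{d+1}-\frac1d}m^{-\frac1{d+1}},\ \ n^{-2-\frac1d}m^{-\frac{d-1}{d^2}},\ \ n^{-2d-1}\Big\}.\tag{1}
$$
We also prove a matching lower bound. The five terms dominate in turn, with transitions at $m=n,\ n^2,\ n^{2d^2}$ and $n^{2d^2+d}$.

Three features shape the problem. First, no two objects are compared from the viewpoint of a third, and the problem is known for its degenerate solutions (Busing et al., 2005). Second, an individual is typically located only to accuracy $n^{-2}$. Finer information about the objects comes from the rare individuals who fall in very small cells of the arrangement of bisectors. Third, the bisector of two nearby objects acts as a lever that magnifies their relative motion. As a result, the error equals the reciprocal of the number of comparisons per object only for $m\le n$.

The closest earlier work is Arias-Castro et al. (2023). It proves uniqueness in the limit of infinitely many points, and its Section 5 poses the problem of an error bound, noting that none is known. In ordinal embedding, where a single set of points is compared with itself, Kleindessner & von Luxburg (2014) prove consistency and Arias-Castro (2017) obtains rates. Ellenberg & Jain (2019) find the worst-case rate on the line and give evidence for $n^{-2}$ for random points. Coda & Arias-Castro (2026) treat ordinal problems on the sphere. When the objects are known, locating an individual is a hyperplane tessellation problem (Plan & Vershynin, 2014; Massimino & Davenport, 2021). Here the hyperplanes are unknown as well. We consider complete, noiseless rankings and do not address computation.

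## 2 Stable Recovery of a Single Individual

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. The individuals $x_1,\dots,x_m$ and the objects $y_1,\dots,y_n$ are drawn independently from two densities on $B$, both with values in $[1/A,A]$. Put
$$\Gamma_{jk}(x)=|x-y_k|-|x-y_j|,$$
so that $i$ prefers $j$ to $k$ when $\Gamma_{jk}(x_i)>0$. Ties have probability zero and are excluded.

A *solution* is any configuration $x_i',y_k'\in\mathbb R^d$ in which $\Gamma_{jk}(x_i)>0$ implies $|x_i'-y_j'|<|x_i'-y_k'|$. Similarities map solutions to solutions. For a solution we write
$$u_k=y_k'-y_k,\qquad v_i=x_i'-x_i,\qquad \Delta=\max_k|u_k|.$$

Throughout, $n$ is large in terms of $d$ and $A$, and
$$L=\log n,\qquad \theta=L^{-\beta},\qquad \eta=\theta^2,$$
where the constant $\beta\ge2$ is fixed in Section 3.4. The constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $A$. We write $a\lesssim b$ if $a\le L^{C'}b$ for an exponent $C'$ that may also depend on $\beta$. A set is *$h$-dense* if it comes within $h$ of every point of $B$, and $|E|$ is the volume of $E$.

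Expanding $|x_i'-y_k'|^2-|x_i'-y_j'|^2>0$ shows that $0<\Gamma_{jk}(x_i)\le t$ implies
$$
\langle x_i-y_k,u_k\rangle-\langle x_i-y_j,u_j\rangle\le\langle v_i,y_j'-y_k'\rangle+2t+|u_k|^2.\tag{2}
$$
Thus near ties constrain a solution, and we begin by counting them.

**Lemma 1.** *Fix two disjoint groups of $\nu$ objects, let $0<t\le\eta/4$, and put $\lambda=\nu^2t$. Let $z_1,z_2\in B(0,0.9)$ be equidistant from $x\in B$, with $|z_1-z_2|\ge c$. Let $N$ count the pairs $(p,q)$, one from each group, with $y_p\in B(z_1,\eta)$, $y_q\in B(z_2,\eta)$ and $\Gamma_{pq}(x)\in(t/2,t]$. Define $\tilde N$ likewise from $\tilde x,\tilde z_1,\tilde z_2$. Then*
$$
\mathbb EN\ge c\eta^{2d}\lambda,\qquad \mathbb EN\tilde N\le C\lambda^2+C\lambda\min\{1,t/|x-\tilde x|\}.
$$

*Proof:* If $y_p\in B(z_1,\eta/4)$, the allowed positions of $y_q$ have volume at least $c\eta^{d-1}t$. This gives the first bound.

For the second, two different pairs each contain an object that is absent from the other. That object must lie in a shell of width $t$, so these terms contribute at most $C\nu^4t^2$. If one pair is counted by both $N$ and $\tilde N$, its bisector passes within $Ct$ of $x$ and $\tilde x$. Its unit normal $w$ then satisfies $|\langle w,x-\tilde x\rangle|\le Ct$, and its midpoint lies in a slab of width $Ct$. The midpoint and the difference of the pair have a bounded joint density, so this has probability at most $Ct\min\{1,t/|x-\tilde x|\}$. $\square$

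We will use a simple geometric fact. For $x\in B$, the sphere of radius $1/2$ about $x$ meets the sphere of radius $1/2$ about $0$. It therefore contains a cap of radius $1/20$ inside
$$\mathcal A=\{0.45\le|y|\le0.55\},$$
and this cap has width at least $c$ in every direction.

Our first theorem says that accurate objects force accurate individuals.

**Theorem 1.** *There is $t_0\lesssim n^{-2}$ such that, with probability at least $1-n^{-2}$, every solution with $\Delta\le c$ satisfies $\max_i|v_i|\le C\Delta+t_0$.*

*Proof:* Split the objects into $\lceil L^3\eta^{-4d}\rceil$ pairs of groups of size $\nu\gtrsim n$, and let $t=\nu^{-2}$. Given $x\in B$ and a unit vector $e$, choose $z_1,z_2$ in the cap above with $\langle z_2-z_1,e\rangle\ge c$. By Lemma 1 and the second moment inequality, each pair of groups has $N>0$ with probability at least $c\eta^{4d}$. All of them fail with probability at most $e^{-L^2}$.

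Take a union bound over a $t/5$-net of points $x$ and a fixed fine net of directions. Then for all $x\in B$ and all $e$ there are objects with $0<\Gamma_{jk}(x)\le2t$ and $\langle y_k-y_j,e\rangle\ge c/2$. For $x=x_i$ and $e=v_i/|v_i|$, inequality (2) gives $(c/2-2\Delta)|v_i|\le4t+5\Delta$. $\square$

Some individuals are confined much more tightly. Let $f=(f_1,\dots,f_d)$ be an orthonormal basis, which we call a *frame*. An individual $i$ is *$(f,t)$-pinned* if for each $a\le d$ there are objects $p_a,q_a$ with
$$
y_{p_a}\in B(x_i-f_a/10,\eta),\qquad y_{q_a}\in B(x_i+f_a/10,\eta),\qquad 0<\Gamma_{p_aq_a}(x_i)\le t .
$$
Such an individual sits in a corner formed by $d$ bisectors. The next lemma shows that pinned individuals hit a fixed set about as well as $W(t)$ independent points would, where
$$W(t)=\min\{m,\ n^{2d},\ mn^{2d}t^d\}.$$

**Lemma 2.** *There is an exponent $C_2=C_2(d,A,\beta)$ with the following property. Fix a frame $f$, a number $t\ge n^{-2d-1}$ and a measurable $E\subset B(0,4/5)$ with $W(t)|E|\ge L^{C_2}$. Fix the indices of at least $m/L^2$ individuals and $n/L^2$ objects. With probability at least $1-e^{-L^2}$, one of these individuals lies in $E$ and is $(f,t)$-pinned by these objects.*

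*Proof:* Replacing $t$ by $\min\{t,n^{-2}\}$ does not change $W(t)$, so assume $t\le n^{-2}$. Form $\lceil L^3\eta^{-4d^2}\rceil$ disjoint batches, each with $m'\gtrsim m$ individuals and $2d$ groups of $\nu\gtrsim n$ objects. This is possible for large $C_2$ because $m\ge W(t)$.

In one batch, let $N_a(x)$ be the count of Lemma 1 for the $a$-th pair of groups and the points $x\mp f_a/10$. Put
$$Z=\sum_i\mathbf 1_E(x_i)\prod_aN_a(x_i),\qquad \mu=m'|E|\lambda^d,\qquad \lambda=\nu^2t\le1 .$$
Different values of $a$ use independent objects. Lemma 1 gives $\mathbb EZ\ge c\eta^{2d^2}\mu$ and
$$
\mathbb EZ^2\le C\mu+Cm'^2\iint_{E\times E}\Big(\lambda^{2d}+\lambda^d\min\Big\{1,\frac t{|x-\tilde x|}\Big\}^d\Big)dx\,d\tilde x
\le C\mu+C\mu^2+\frac{CL\mu^2}{\nu^{2d}|E|}.
$$
Here we used $\int_{|z|\le2}\min\{1,t/|z|\}^ddz\le CLt^d$. Both $\mu$ and $\nu^{2d}|E|$ are $\gtrsim W(t)|E|$, so they exceed $L$ when $C_2$ is large. Each batch then succeeds with probability at least $c\eta^{4d^2}$, independently of the others. $\square$

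Let $c_0\le1/(2\sqrt d)$ be a positive constant, chosen in Section 3.3. A *$\delta$-link* $j\to k$ consists of an individual $i$ and a frame $f$ such that

- $0<\Gamma_{jk}(x_i)\le\delta$,
- $\langle y_j-y_k,f_a\rangle\ge c_0|y_j-y_k|$ for all $a$, and
- $i$ is $(f,\,2\delta/|y_j-y_k|)$-pinned.

The individual of a link is trapped in a small simplex. This lets us eliminate its displacement from (2).

**Lemma 3.** *On the event of Theorem 1, every solution with $\Delta\le c$ and every $\delta$-link $j\to k$ satisfy*
$$
\langle x_i-y_k,u_k\rangle-\langle x_i-y_j,u_j\rangle\le\langle y_j-y_k,\bar u\rangle+C\xi,
$$
*where $\bar u=\frac12\sum_a\langle f_a,u_{p_a}+u_{q_a}\rangle f_a$ and $\xi=\delta+(\theta+\Delta)\Delta$.*

*Proof:* Put $w=y_j-y_k$ and $f_a'=5(y_{q_a}'-y_{p_a}')=f_a+O(\eta+\Delta)$. Applying (2) to $(p_a,q_a)$ gives
$$\langle v_i,f_a'\rangle\le\langle f_a,\bar u\rangle+C\delta/|w|+C(\eta+\Delta)\Delta .$$
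We can write $w=\sum_a\lambda_af_a'$ with $\lambda_a=\langle w,f_a\rangle+O((\eta+\Delta)|w|)$, and these coefficients are positive. Hence $\langle v_i,w\rangle\le\langle w,\bar u\rangle+C\xi$. Theorem 1 gives $|\langle v_i,u_j-u_k\rangle|\le C\xi$. Now apply (2) to $(j,k)$. $\square$

## 3 Stable Recovery of the Entire Configuration

We now drop the assumption that the objects are approximately correct.

**Theorem 2.** *There is $C=C(d,A)$ such that, if $n\ge C$ and $m\ge L^C$, the following holds with probability at least $1-1/n$. For every solution there is a similarity $S$ with*
$$
\max_k|Sy_k'-y_k|\le L^C\varepsilon,\qquad \max_i|Sx_i'-x_i|\le L^C(\varepsilon+n^{-2}).
$$

We first exclude degenerate solutions. We then show that the linearized problem is stable and that there are enough links to make use of this. Let $V_0$ be the $(d+2)$-dimensional space spanned by $1$, $|y|^2$ and the coordinates of $y$.

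### 3.1 There are no degenerate solutions

The following lemma is a uniform counterpart of the uniqueness results of Arias-Castro et al. (2023), with no boundedness assumption on the solution. Arguments with collinear centers, and the extension in Step 4, also appear in their work.

**Lemma 4.** *For every $\kappa>0$ there is $h>0$ with the following property. If the individuals and the objects are $h$-dense, then every solution has a similar copy with $\Delta\le\kappa$.*

*Proof:* Take a sequence of counterexamples with $h\to0$. We suppress its index and pass to subsequences freely. Functions on the objects are extended to $B$ by using the nearest object. Put $Y_k=(y_k,|y_k|^2)$ and $Y_k'=(y_k',|y_k'|^2)$.

*Step 1: a limiting space.* Let $B_0=B(0,1/10)$, and let $X$ be an open ball of radius $1/10$ whose center has norm $1/2$. For $x\in X$, let $i$ be the nearest individual. Let $\phi_x$ be the function $k\mapsto|x_i'-y_k'|^2$, rescaled by an increasing affine map to have minimum $0$ and maximum $1$ over the objects in $B_0$. It is increasing in $|x_i-y_k|$ and affine in $Y_k'$.

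The finitely many functions $\phi_x$ and the constant $1$ therefore span a space of dimension at most $d+2$. Choose among them a basis of largest absolute determinant. By Cramer's rule, each of these functions has coefficients in $[-1,1]$ in this basis.

We may assume that the centers of the nonconstant basis functions converge to points $z_1,\dots,z_r$. Let $U$ be the component containing $0$ of
$$\{y\in\operatorname{int}B:\ \big||y-z_s|-|z_s|\big|<1/10\text{ for all }s\}.$$
It contains the interior of $B_0$ and is disjoint from $X$. By monotonicity, the basis functions eventually lie in $[0,1]$ at each point of $U$. By Helly's selection theorem we may assume that they converge almost everywhere on $U$. Their limits span a space $V$ that contains $1$ and has dimension at most $d+2$.

Call $x\in X$ *generic* if it is not a multiple of any $z_s$. In that case $\pm x/(10|x|)\in U$. So $U$ contains an open set that is closer to $x$ than all of $B_0$, and one that is farther. Eventually $\phi_x\le0$ at each point of the first and $\phi_x\ge1$ at each point of the second. Hence $\phi_x$ has subsequential limits, and each is a nonconstant element of $V$ of the form $g_x(|y-x|^2)$ with $g_x$ nondecreasing. Fix one such limit $\bar\phi_x$ for each generic $x$.

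*Step 2: $V=V_0$.* Consider the maps $\Lambda\phi=\int\phi(y)\nabla\chi(y-y_0)\,dy$. Here $y_0$ is rational, $\chi$ is a standard radial mollifier of rational radius, and the integrand is supported in $U$. We have $\Lambda1=0$, and by symmetry $\Lambda\bar\phi_x$ is parallel to $x-y_0$.

Since $\bar\phi_x$ is nonconstant and $U$ is connected, one of these countably many maps does not vanish on $\bar\phi_x$. The generic points have positive measure. So a single $\Lambda$ is nonzero on $\bar\phi_x$ for a set of centers that lies in no hyperplane, and this $\Lambda$ maps $V$ onto $\mathbb R^d$.

Take three distinct generic centers $x^1,x^2,x^3$ on a line $\ell$ through $y_0$, and put $s_r=|y-x^r|^2$. The functions $\phi\in V$ with $\Lambda\phi$ parallel to $\ell$ form a space of dimension at most $3$ that contains $1$. Thus $\sum_rc_rg_{x^r}(s_r)$ is constant on $U$ for some coefficients with, say, $c_3\ne0$.

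Away from $\ell$, the functions $s_1,s_2$ are part of a local coordinate system, and $s_3=\alpha s_1+(1-\alpha)s_2+\text{const}$ with $\alpha\ne0,1$. Applying $\partial_{s_1}\partial_{s_2}$ in the sense of distributions gives $g_{x^3}''=0$ on $s_3(U\setminus\ell)$. This set is the interval $s_3(U)$, so $|y-x^3|^2\in V$. The three centers can be taken arbitrarily near any point of $X$. Therefore $V\supset V_0$, and equality follows by counting dimensions.

*Step 3: finding the similarity.* Take $d+1$ affinely independent generic centers. Along a common subsequence, each $\phi_x$ converges to a nonconstant element of $V_0$ that is radial about $x$, hence to an affine function of $|y-x|^2$. By monotonicity the convergence is uniform on $B_1=B(0,1/20)$. So there are affine maps $T$ of $\mathbb R^{d+1}$ with
$$\max_{y_k\in B_1}|TY_k'-Y_k|\to0 .$$
They are eventually invertible, because the paraboloid over $B_1$ contains $d+2$ affinely independent points.

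Let $Q(y,s)=|y|^2-s$. The polynomial $Q\circ T^{-1}$ vanishes at every $TY_k'$. After normalization of its coefficients, it converges to a nonzero polynomial of degree at most $2$ that vanishes on an open piece of the paraboloid. This limit is a multiple of $Q$, so a suitable multiple $\tilde Q$ of $Q\circ T^{-1}$ tends to $Q$.

The quadratic part of $\tilde Q$ has rank $d$. It can therefore be written as $|PY|^2$, where $P:\mathbb R^{d+1}\to\mathbb R^d$ tends to the coordinate projection. The affine map $\tilde T(Y)=(PY,|PY|^2-\tilde Q(Y))$ tends to the identity and satisfies $Q\circ\tilde T=\tilde Q$. Hence $\tilde TT$ preserves the paraboloid, and we can write
$$\tilde TT(y,|y|^2)=(Sy,|Sy|^2),\qquad Sy=b+Hy+b'|y|^2 .$$
Since $|Sy|^2\in V_0$, we get $b'=0$ and $H^\top H$ is a multiple of the identity. Invertibility gives $H\neq0$, so $S$ is a similarity. After applying it, $u_k\to0$ uniformly over the objects in $B_1$.

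*Step 4: the remaining points.* For each $i$, take a sphere about $x_i$ of radius at least $1/40$ through a point of norm $1/40$. It has a cap of radius $1/100$ well inside $B_1$, of width at least $c$ in every direction. By density there are objects $j,k$ in $B_1$ with $0<\Gamma_{jk}(x_i)\le Ch$ and $\langle y_k-y_j,v_i\rangle\ge c|v_i|/2$. Then (2) gives $\max_i|v_i|\to0$.

Finally, let $y_k\to y\ne0$. For every $x$ near $y/2$, the sphere about $x$ through $y$ meets the interior of $B_1$. The individual nearest to $x$ ranks $k$ between objects of $B_1$ whose distances from $x$ are arbitrarily close to $|x-y|$. Hence $|x-y_k'|\to|x-y|$. Using $d+1$ affinely independent such points $x$ gives $y_k'\to y$. Thus $\Delta\to0$, a contradiction. $\square$

### 3.2 The linearized problem is stable

For $y\in B$, choose an orthonormal basis $b_0,\dots,b_{d-1}$ with $y=-|y|b_0$. The *axes* at $y$ are the $2(d-1)$ pairs
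$$(e,\tau)=\Big(\frac{b_0\pm b_s}{\sqrt2},\frac{b_0\mp b_s}{\sqrt2}\Big),\qquad 1\le s<d .$$
They satisfy $e\perp\tau$, $|y+e/2|\le3/4$, and $y+R\tau\in B$ for $0\le R\le1$. Also $|u|\le C\max_e|\langle e,u\rangle|$ for every vector $u$.

Call $(x,y,z)$ *admissible* if $|x|\le3/4$, $y,z\in B$ and $|x-y|=|x-z|\in[0.4,0.6]$. An *infinitesimal similarity* is a field $w(y)=b+\lambda y+Hy$ with $H$ skew-symmetric.

**Lemma 5.** *Let $u:B\to\mathbb R^d$ be bounded, let $v:B(0,3/4)\to\mathbb R^d$, and put $\psi_x(y)=\langle x-y,u(y)-v(x)\rangle$. If $|\psi_x(y)-\psi_x(z)|\le\omega$ for all admissible triples, then $\sup_B|u-w|\le C\omega$ for some infinitesimal similarity $w$.*

*Proof:* On the admissible spheres we can write $\psi_x(y)=g_x(|y-x|^2)+O(\omega)$ with $g_x$ bounded. Fix $|x|\le0.01$ and a vector $h$ of length $0.01$. Let $s=|y-x|^2$ range over $\mathcal I=[0.42^2,0.58^2]$, and put $s_\pm=s\pm2\langle y-x,h\rangle$.

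The function $\psi_{x+h}+\psi_{x-h}-2\psi_x$ is affine in $y$, since $u$ cancels. Average it over $y$ and the reflection of $y$ in the line $x+\mathbb Rh$. This keeps $s_\pm$ fixed and leaves an affine function of $s_+-s_-$. Hence, for some functions $G_\pm$,
$$2g_x\Big(\frac{s_++s_-}2\Big)=G_+(s_+)+G_-(s_-)+O(\omega)$$
whenever $(s_++s_-)/2\in\mathcal I$ and $|s_+-s_-|\le0.01$. The four choices $s_\pm\in\{s-\sigma,s+\sigma\}$ give
$$g_x(s-\sigma)-2g_x(s)+g_x(s+\sigma)=O(\omega)$$
for $\sigma\le0.005$ and $s\pm\sigma\in\mathcal I$. A second difference of step $r\sigma$ is a sum of $r^2$ second differences of step $\sigma$, so the bound extends to all steps.

It follows that $g_x$ is within $O(\omega)$ of an affine function, by an argument of Whitney (1957). Subtract the affine interpolant at the endpoints, and let $D$ be the supremum of the absolute remainder. The second difference centered at $s$ that reaches the nearer endpoint bounds the remainder at $s$ by $D/2+O(\omega)$. So $D=O(\omega)$.

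Consequently, on $\mathcal A$ the function $\langle x-y,u(y)\rangle$ is within $O(\omega)$ of $V_0$ for every $|x|\le0.01$. By taking $x=0$ and differences in $x$, we find that $u=w_0+O(\omega)$ on $\mathcal A$, where $w_0\in V_0^d$ and $\langle y,w_0(y)\rangle$ is within $O(\omega)$ of $V_0$. On the finite-dimensional space $V_0^d$, the kernel of $w\mapsto\langle y,w(y)\rangle \bmod V_0$ consists exactly of the infinitesimal similarities. Thus $u=w+O(\omega)$ on $\mathcal A$ for one of them.

Subtract $w$ from both $u$ and $v$. This changes $\psi_x$ by a multiple of $|x-y|^2$, so the hypothesis still holds. Given $y\in B$ and an axis at $y$, put $x=y+e/2$. The sphere of radius $1/2$ about $x$ has a cap in $\mathcal A$, on which $\langle x-z,v(x)\rangle$ varies by $O(\omega)$. The width of the cap gives $v(x)=O(\omega)$. Then $\psi_x(y)=O(\omega)$, so $\langle e,u(y)\rangle=O(\omega)$ for every axis. $\square$

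### 3.3 There are enough links

Put $M=\min\{m,n^{2d}\}$. The number of $\delta$-links of length about $R$ at a given object is governed by
$$
\Phi(\delta,R)=nR^{d-1}\delta\,W(\delta/R)=\min\{Mn\delta R^{d-1},\ mn^{2d+1}\delta^{d+1}/R\}.
$$
Note that $\Phi/\delta$ is nondecreasing in $\delta$, $R\Phi$ is nondecreasing in $R$, and $\Phi/R^{d-1}$ is nonincreasing in $R$.

Some $R\in[n^{-1/d},1]$ has $\Phi(\delta,R)\ge1$ exactly when
$$\max\{n^{-1/d},(Mn\delta)^{-1/(d-1)}\}\le\min\{1,mn^{2d+1}\delta^{d+1}\}.$$
Solving these inequalities gives $\delta\ge\varepsilon$, with $\varepsilon$ as in (1). Therefore
$$\max_{n^{-1/d}\le R\le1}\Phi(\varepsilon,R)=1.\tag{3}$$

Let $R_*$ be a maximizer. For $m\le n$ we have $\varepsilon=1/(mn)$ and $R_*=1$. For $n\le m\le n^2$ we have $R_*\ge(n/m)^{1/d}=n^2\varepsilon$. For $m\ge n^2$ we have $R_*\ge n^{-1/d}\ge n^2\varepsilon$. In all cases,
$$n\varepsilon\le1/\min\{m,n\},\qquad R_*^d/(n\varepsilon)\ge\min\{m,n^{1/d}\}.\tag{4}$$

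Links much longer than $R_*$ can be rare. We use them through a doubly exponential hierarchy of scales, a device from long-range percolation (Biskup, 2004). Set
$$R_0=\min\{\theta,\theta^{-2}R_*\},\qquad R_{\ell+1}=\min\{\theta,\ 2R_0(R_\ell/R_0)^{4/3}\}.$$
This sequence reaches $\theta$ within $C\log L$ steps, and we stop it there.

A link is *short* for an axis $(e,\tau)$ at $y$ if its two objects are within $O(\theta)$ of $y$ and its individual is within $O(\theta)$ of $y+e/2$.

An admissible triple $(x,y,z)$ is *oblique* if every coordinate of $y-z$ has absolute value at least $4c_0$. A link $j\to k$ is *long* for this triple if $x_i,y_j,y_k$ are within $O(\eta)$ of $x,y,z$ and its frame is the standard basis up to signs.

We choose $c_0$ so that for every admissible $(x,y,z)$ there is $z'$ with $(x,y,z')$ and $(x,z',z)$ oblique. This is possible because the sphere has area at least $c$ inside $B$, while the $2d$ excluded slabs cover area $O(\sqrt{c_0})$.

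**Lemma 6.** *Let $K$ be a sufficiently large power of $L$, let $m\ge K$, and put $\delta=K\varepsilon$. With probability at least $1-n^{-2}$, the following hold for all objects $j\neq k$, all axes $(e,\tau)$ at $y_j$, and all $\ell$.*

*(a) If $|y_j-y_k|\le\theta R_0$, there are chains of at most $3L$ short $\delta$-links from $j$ to $k$ and from $k$ to $j$.*

*(b) If $|y_j-y_k|\le\theta R_{\ell+1}$, short $\delta$-links in both directions join $B(y_j+R_{\ell+1}\tau,\theta R_\ell/2)$ to each of $B(y_j,\theta R_\ell/2)$ and $B(y_k,\theta R_\ell/2)$.*

*(c) Every oblique triple has a long $\delta$-link.*

*Proof:* The exponents hidden in $\gtrsim$ below do not depend on $K$. By (4), $n\delta\le1$. By (3) and the monotonicity properties of $\Phi$,
$$\Phi(\delta,R)\gtrsim KR_0/R\qquad(R\ge R_0).\tag{5}$$

*The pool.* Call the first $\lfloor n/2\rfloor$ objects the pool. With probability at least $1-n^{-3}$ it has three properties.

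1. Every ball centered in $B$ of radius $s\in[\theta R_0/2,1]$ contains at least $cns^d$ pool objects.
2. For every $x\in B$, each interval of length $2\delta$ contains at most $CL$ of the distances from $x$ to the pool.
3. For every $x\in B$, at most $CL^2(1+n^2\delta)$ pairs of these distances differ by at most $\delta$.

The first two follow from Chernoff's bound and nets of polynomial size, since $n(\theta R_0)^d\ge L^4$ and the distances have a bounded density. For the third, fix $x$ in a $\delta$-net. The number of distances within $3\delta$ of an earlier one is dominated by a binomial variable of mean $O(n^2\delta)$. It is therefore $O(L+n^2\delta)$ throughout the net, and by property 2 each such distance accounts for $O(L)$ pairs.

Fix $j,k$ and condition on the pool and on $y_j,y_k$. Adding these two objects to the pool changes only the constants. Divide the other objects and all individuals evenly into $\lceil3L\rceil$ *rounds*. Each round is large enough for Lemma 2.

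*Strips.* In each part we seek a link $p\to q$ between two small balls at distance comparable to some $R\ge R_0$. In (a) and (b), the direction of $y_p-y_q$ is $\pm\tau+O(\theta)$, so the bisector passes within $O(\theta)$ of $y_j+e/2$. We use a frame with $\langle\pm\tau,f_a\rangle=d^{-1/2}$ for all $a$. In (c) we take $R=1$, and the bisector passes within $O(\eta)$ of $x$.

Let $X$ be the ball about $y_j+e/2$, or about $x$, whose radius is twice this distance bound. Put $t=\delta/R\le n^{-1/2}$ and
$$E_{pq}=\{z\in X:0<\Gamma_{pq}(z)\le\delta\}.$$
This set contains the part of $X$ in a slab of width $ct$ along the bisector, so $|E_{pq}|\gtrsim t$. An $(f,t)$-pinned individual in $E_{pq}$ gives a link $p\to q$. Thus, if a union $E$ of such strips satisfies
$$W(t)|E|\gtrsim K,\tag{6}$$
then by Lemma 2 a fresh round links one of the corresponding pairs, except with probability $e^{-L^2}$.

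*Part (b).* Let $R=R_{\ell+1}$, and take all pairs of pool objects from the two balls. Properties 1 and 3 give $|E|\gtrsim(nR_\ell^d)^2t/(1+n^2\delta)$. Since $tW(t)=\Phi(\delta,R)/(nR^d)$, estimate (5) yields
$$
W(t)|E|\gtrsim\frac{KnR_0^d}{1+n^2\delta}\Big(\frac{R_\ell}{R_0}\Big)^{2d}\Big(\frac{R_0}{R}\Big)^{d+1}
\gtrsim\min\Big\{KnR_0^d,\frac{R_0^d}{n\varepsilon}\Big\}\gtrsim K .
$$
We used $2d\ge\frac43(d+1)$ and then (4).

*Part (c).* It suffices to treat an $\eta$-net of the oblique triples. Take all pairs of pool objects from $B(y,\eta)$ and $B(z,\eta)$. In the same way,
$$W(\delta)|E|\gtrsim \frac{n\Phi(\delta,1)}{1+n^2\delta}\gtrsim \frac{KnR_0}{1+n^2\delta}\gtrsim K.$$

*Part (a).* Let $R=R_0$. Select $N=\lfloor cn(\theta R_0)^d\rfloor$ pool objects in each of $B(y_j,\theta R_0)$ and $B(y_j+R_0\tau,\theta R_0)$. By (5), condition (6) holds whenever $|E|\gtrsim Nt$.

We claim that a fresh round links any nonempty set $I$ of at most $N/4$ conditioned objects in one ball to $2|I|$ selected objects in the other. Put $\nu=\lfloor N/(4|I|)\rfloor$, and let $J$ be any set of at least $N/2$ selected objects in the other ball. Let $D(z)$ count the $q\in J$ with $z\in\bigcup_{p\in I}E_{pq}$. Property 2 gives
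$$\frac1{CL}\sum_{p\in I,q\in J}\mathbf 1_{E_{pq}}(z)\le D(z)\le CL|I| .$$
Draw $\nu$ elements of $J$ independently and uniformly. Since $\nu D(z)/|J|\le CL$, their strips cover $z$ with probability at least $\nu D(z)/(CL|J|)$. The expected covered volume is therefore $\gtrsim\nu|I|t\gtrsim Nt$. So some subset of $J$ of size at most $\nu$ achieves this volume.

Removing such subsets one at a time produces $2|I|$ disjoint subsets that each satisfy (6). A fresh round links $I$ to every one of them, which proves the claim. The same argument applies to links directed into $I$.

Starting from $\{j\}$, apply the claim with successive rounds until the set has more than $N/4$ elements. Starting from $\{k\}$, apply it backwards for one step fewer. The two final sets lie in opposite balls, and each has more than $N/8$ elements. By property 2 their strips overlap at most $CLN$ times, so their union has volume $\gtrsim Nt$. One more round joins them. The resulting chain has at most $2\log_2n\le3L$ links, and the chain from $k$ to $j$ is built in the same way.

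Each set $E$ above is determined before the round applied to it is examined. Lemma 2 is used at most $n^4$ times in all, so a union bound completes the proof. $\square$

### 3.4 Proof of Theorem 2

We work on the events of Theorem 1 and Lemma 6, and on the event that the individuals and the objects are $\theta^4$-dense. For $m\ge L^C$ these hold together with probability at least $1-1/n$.

Given a solution, let $\Delta_*$ be the infimum of $\Delta$ over its similar copies. Choose a copy with $\Delta\le\Delta_*+\varepsilon$. By Lemma 4, $\Delta$ is below any prescribed constant once $n$ is large. Put
$$\operatorname{osc}(s)=\max\{|u_j-u_k|:|y_j-y_k|\le s\}.$$
Extend $u$ to $B$ by using the nearest object. By density, $u$ varies by at most $C\operatorname{osc}(\eta)$ over distances $O(\eta)$.

*What links give.* Let $\xi=\delta+(\theta+\Delta)\Delta$. By Lemma 3, a short $\delta$-link $p\to q$ for the axis $(e,\tau)$ gives
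$$\langle e,u_q-u_p\rangle\le C\xi.\tag{7}$$

Suppose that every oblique triple has a long $\delta$-link. With $e_1,\dots,e_d$ the standard basis, define
$$v(x)=\tfrac12\sum_a\langle e_a,\ u(x+e_a/10)+u(x-e_a/10)\rangle e_a .$$
For a long link, $\bar u=v(x)+O(\operatorname{osc}(\eta))$. Lemma 3 then gives $\psi_x(z)-\psi_x(y)\le C\omega$ for oblique triples, where $\omega=\operatorname{osc}(\eta)+\xi$. Exchanging $y$ and $z$, and passing through the intermediate point $z'$, gives the two-sided bound for all admissible triples.

By Lemma 5, $u=w+O(\omega)$ for an infinitesimal similarity $w$. If $\omega\le\Delta$, then $w=O(\Delta)$ on $B$. The time-one flow of $-w$ is a similarity that sends $y_k'$ to $y_k+u_k-w(y_k)+O(\Delta^2)$. Hence $\Delta_*\le C\omega$, and this is also true if $\omega>\Delta$. We conclude that
$$\Delta\le\varepsilon+C(\operatorname{osc}(\eta)+\xi).\tag{8}$$

*A coarse bound.* First take $\delta=\theta^3$. Density alone shows that every individual in $B(0,4/5)$ is $(f,\theta^3)$-pinned for every frame. It also puts an individual in every strip $E_{pq}$, since with this $\delta$ a strip contains a ball of radius $c\theta^3$. Thus all long links exist.

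For the same reasons, two objects $j,k$ within distance $\eta$ are joined in both directions by two short links through the object nearest to $y_j+\theta\tau$. By (7), $\operatorname{osc}(\eta)\le C\xi$. Now (8) reads
$$\Delta\le\varepsilon+C\theta^3+C(\theta+\Delta)\Delta .$$
Since $\Delta$ is small, we obtain $\Delta\le C\theta^3\le\theta$.

*The fine bound.* Next take $\delta=K\varepsilon$, so that $\xi\le K\varepsilon+2\theta\Delta$. Parts (a) and (b) of Lemma 6, together with (7), give
$$
\operatorname{osc}(\theta R_0)\le CL\xi,\qquad \operatorname{osc}(\theta R_{\ell+1})\le C\big(\operatorname{osc}(\theta R_\ell)+\xi\big).
$$
There are at most $C\log L$ scales. Hence $\operatorname{osc}(\eta)\le L^{C_1}\xi$ with $C_1$ independent of $\beta$. By part (c) and (8),
$$\Delta\le\varepsilon+CL^{C_1}(K\varepsilon+2\theta\Delta).$$
We fix $\beta=C_1+2$ and then choose $K$ as in Lemma 6. The last term is absorbed, which gives $\Delta\le L^C\varepsilon$. Theorem 1 gives the bound for the individuals. $\square$

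## 4 How Many Individuals Are Needed to Locate the Objects

It remains to ask whether fewer individuals could give the same accuracy. The next theorem shows that every regime of (1) is sharp.

**Theorem 3.** *Under the assumptions of Theorem 2, with probability at least $1-C/L$ there is a solution for which every similarity $S$ satisfies*
$$\max_k|Sy_k'-y_k|\ge c\,\varepsilon/L^{d+3}.$$
*With the same probability there is a solution for which every $S$ satisfies $\max_i|Sx_i'-x_i|\ge c/(Ln^2)$.*

*Proof:* We move $y_n$ by $\delta=\varepsilon/L^{d+3}$ and show that every individual can be relocated so as to keep its ranking.

Condition on $y_1,\dots,y_{n-1}$. Their bisectors cut the cube $(-1,1)^d$ into at most $Cn^{2d}$ open convex cells. With probability at least $1-1/n$ two properties hold.

First, every slab of width $R\ge n^{-1/d}/L$ contains at most $CnR$ of these objects. This follows from Chernoff's bound and a net.

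Second, any $d$ linearly independent unit normals of bisectors or faces of the cube have determinant at least $n^{-C}$ in absolute value. Before normalization, each determinant is, up to relabeling, one of boundedly many polynomials of degree at most $d$ in the coordinates of the objects. A fixed nonzero polynomial of degree at most $d$ has absolute value at most $s$ on a subset of the cube of volume $O(s^{1/d})$ (Carbery & Wright, 2001). A union bound gives the claim.

*Caps of cells.* For a cell $P$, let $h_P(w)=\sup_{x\in P}\langle x,w\rangle$ and
$$P(w,t)=\{x\in P:h_P(w)-\langle x,w\rangle\le t\}.$$
For $w$ uniform on the unit sphere and $n^{-2d-2}\le t\le1$, we claim that
$$\mathbb E_w\sum_P|P(w,t)|\le Cn^{2d}(tL)^d.\tag{9}$$
This estimate is in the spirit of the cap bounds for polytopes of Bárány & Larman (1988). We may take $w$ uniform in the unit ball, since shortening $w$ only enlarges the caps.

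Almost every $w$ is a nonnegative combination $\sum_a\lambda_a\nu_a$ of $d$ independent outward normals at a vertex of $P$ that attains $h_P(w)$. Then
$$h_P(w)-\langle x,w\rangle=\sum_a\lambda_ag_a\qquad(x\in P),$$
where $g_a\in[0,2\sqrt d]$ is the distance from $x$ to the $a$-th hyperplane. Cramer's rule gives $\lambda_a\le n^C$. For a fixed $d$-tuple of oriented hyperplanes, the map $(x,w)\mapsto(g,\lambda)$ preserves volume, because the two determinants cancel. The region where $\lambda_ag_a\le t$ for all $a$ has volume at most $(CtL)^d$. Summing over the at most $Cn^{2d}$ tuples proves (9).

The caps are disjoint, and there are at most $Cn^{2d}$ of them. Together with (9), this gives
$$\mathbb E_w\sum_P\mathbb P\{P(w,t)\text{ contains an individual}\}\le CL^dW(t).\tag{10}$$

*When relocation fails.* Let $|y_n'-y_n|=\delta$ and $x_i\in P$. Suppose that no point of $P$ reproduces the ranking of $i$ with $y_n'$ in place of $y_n$. Let $j$ and $k$ be the predecessor and the successor of $n$ in that ranking. Then $P$ is covered by the sets
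$$\{|x-y_n'|\le|x-y_j|\}\quad\text{and}\quad\{|x-y_n'|\ge|x-y_k|\},$$
one of which is omitted if $n$ is ranked first or last. They are closed and have no common point in $P$. Since $P$ is connected, it lies in one of them.

In the first case $\Gamma_{jn}\le\delta$ on $P$, while $\Gamma_{jn}(x_i)>0$. In the second case the same holds for $\Gamma_{nk}$. In either case there are an object $l<n$, a sign and a unit vector $w$ such that, with $R=|y_n-y_l|$,
$$
y_n=y_l\pm Rw,\qquad x_i\in P(w,C\delta/R),\qquad |h_P(w)-\langle y_l,w\rangle\mp R/2|\le C\delta/R.\tag{11}
$$

*The probability of failure.* Some object lies within $n^{-1/d}/L$ of $y_n$ with probability at most $C/L$. Cover the remaining values of $R$ by $O(L)$ intervals $[r,2r]$ with $n^{-1/d}/L\le r\le1$. For one such interval put $t=C\delta/r$, which is at most $r$ by (4).

Given $P$ and $w$, the last condition in (11) confines $y_l$ to a slab of width $O(r)$. This leaves at most $Cnr$ choices of $l$. For each of them it confines $R$ to an interval of length $O(t)$. Integrate over $y_n$ in polar coordinates about $y_l$ and apply (10). The probability of (11) with $R\in[r,2r]$ is at most
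$$Cnr\cdot r^{d-1}t\cdot L^dW(t)\le CL^d\,\Phi(\delta,r)\le CL^{d+1}\delta/\varepsilon .$$
The last step uses (3) and the monotonicity of $\Phi/\delta$ and $R\Phi$. Summing over $r$ gives $C/L$.

Outside this event we have a solution in which $y_n$ has moved by $\delta$ and the other objects have not moved. Those objects are $1/10$-dense with probability at least $1-1/n$. An affine map that moves each of them by at most $s$ therefore moves every point of $B(0,2)$ by at most $Cs$. So no similarity reduces the error below $c\delta$.

For the second assertion we argue as Ellenberg & Jain (2019) do for ordinal embedding. With probability at least $1-C/L$, the distances from $x_1$ to the objects differ pairwise by more than $2/(Ln^2)$. Then $x_1$ can be moved by $1/(Ln^2)$ while everything else stays fixed, and the other individuals control the similarity as above. $\square$

As an illustration, Theorems 2 and 3 give the following errors in the plane, up to logarithmic factors.

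| Number of individuals | Error of the objects |
|---|---|
| $L^C\le m\le n$ | $n^{-1}m^{-1}$ |
| $n\le m\le n^2$ | $n^{-3/2}m^{-1/2}$ |
| $n^2\le m\le n^8$ | $n^{-11/6}m^{-1/3}$ |
| $n^8\le m\le n^{10}$ | $n^{-5/2}m^{-1/4}$ |
| $m\ge n^{10}$ | $n^{-5}$ |

For example, determining the objects to within $n^{-3}$ takes about $n^{7/2}$ individuals, although a count of comparisons would suggest $n^2$.

## 5 Discussion and Conclusion

Random preference rankings determine their latent configuration stably, and (1) is the size of the remaining freedom in the objects, up to logarithmic factors. For $m\ge n$ the corresponding rate for the individuals is $n^{-2}$. The largest error over all points together is $1/(n\min\{m,n\})$ throughout the range of Theorem 2.

The lower bound concerns the set of configurations with the observed rankings, as is customary in ordinal embedding. It does not rule out more accurate estimators that exploit known sampling densities. For $m<n$ we have not shown that the bound for the individuals is sharp on its own. The threshold on $n$ comes from the compactness argument in Lemma 4 and is not explicit. The exact logarithmic factors, domains with corners, noisy or partial rankings, and efficient algorithms remain open.
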